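# Consistency analysis of kernel learning FBSDE filter and the equation $f*f(2x)=\lambda f(x)^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel learning FBSDE filter of Lyu and Bao resamples by an accept/reject step whose invariant law is proportional to the *square* of the filtering density. The resampled particles then normalize the next Bayesian update. We ask for which models the output is nevertheless correct. With exact kernel learning, we show that the algorithm converges to the true filtering density multiplied by an explicit random mass. For linear observations of the whole state, this mass equals one almost surely if and only if the prior is Gaussian and the drift is affine.

The main step is a Liouville theorem: in every dimension, each nonzero nonnegative $L^1$ or $L^2$ solution of $f*f(2x)=\lambda f(x)^2$ is Gaussian. No smoothness, moment or log-concavity assumption is made.

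## 1 Introduction

A filter estimates the conditional density $p_t$ of a hidden state from noisy observations. In linear Gaussian models this density is explicit (Kalman and Bucy [1]). In nonlinear models it is commonly approximated by particles (Gordon, Salmond and Smith [2]; Crisan and Doucet [3]).

Backward SDE methods compute density values instead (Archibald and Bao [4]; Bågmark, Andersson and Larsson [5]). The kernel learning filter of [4] computes these values at random points and fits Gaussian kernels to them. In the version studied by Lyu and Bao [6], a point $x$ is replaced by a fresh sample $x'$ from the fitted density $Y$ with probability $\min\{1,Y(x')/Y(x)\}$. This rule preserves the law proportional to $Y^2$. The error analysis in [6] treats the propagated points as samples from the predicted density, so the effect of the rule does not appear there.

When is it harmless to sample $p_t^2$ in place of $p_t$? We show that the shape of the output is always correct, and we compute its total mass (Theorem 4.3). For linear observations of the whole state, the mass is correct only in the Kalman case (Theorem 4.13). To prove this, we classify the nonnegative solutions of

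$$
\int_{\mathbb R^d} f(x+y)f(x-y)\,dy=\lambda f(x)^2 . \tag{1.1}
$$

For a probability density, (1.1) says that the average of two independent samples has density proportional to $f^2$.

Benoist [7] studied (1.1) on finite abelian groups and constructed many solutions from theta functions. He remarks in [7, §1.2] that Gaussians are the only $L^2$ solutions he knows on $\mathbb R$. Theorem 4.11 shows that there are no other nonnegative ones, on any $\mathbb R^d$. We know of no earlier proof, even for $d=1$. The closest characterization we know says that a law whose exponential tilts are all symmetric is normal (Letac, Mattner and Piccioni [8]). Corollary 4.12 needs only that each tilted density and its square have the same barycenter.

With $f=e^{-V}$, equation (1.1) reads
$$\int e^{2V(x)-V(x+y)-V(x-y)}\,dy=\lambda .$$
Replacing the second difference by a second derivative gives $\det D^2V=\text{const}$. Theorem 4.11 is thus a nonlocal analogue of the theorem of Jörgens, Calabi and Pogorelov [9], with no convexity assumed. The operator differs from the nonlocal Monge–Ampère operator of Caffarelli and Silvestre [10].

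Our proof borrows iterated midpoints from the theory of approximately convex functions (Ng and Nikodem [11]), popular differences from additive combinatorics (Tao and Vu [12]), and the geometry of Monge–Ampère sections due to Caffarelli and to Gutiérrez and Huang (see [13]). The final comparison with a limiting quadratic follows an idea of Caffarelli and Li [14].

Section 2 describes the model and Section 3 the algorithm. Section 4 contains the analysis, and its Subsections 4.3 and 4.4 can be read without the rest. Section 5 concludes.

## 2 FBSDE Filter

On $[0,T]$, consider
$$
dS_t=g(S_t)\,dt+\sigma\,dW_t,\qquad dO_t=h(S_t)\,dt+dB_t,\qquad O_0=0. \tag{2.1}
$$
Here $S_t\in\mathbb R^d$ and $S_0$ has density $p_0$. The variable $S_0$ and the Brownian motions $W,B$ are independent. Write $\|f\|_{(a)}=\sup_x e^{a|x|}|f(x)|$, and write $\rho(f)$ for the integral of $f$ against a density $\rho$.

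**Assumption 2.1.**

(i) The matrix $\sigma$ is constant, and $g\in C^1$ has bounded Jacobian.

(ii) $h\in C^2$ has bounded first and second derivatives.

(iii) $p_0$ is continuous, and $\|p_0\|_{(a)}<\infty$ for every $a>0$.

The FBSDE prediction uses the reversed dynamics $d\xi_r=-g(\xi_r)\,dr+\sigma\,dW_r$, with $\xi_0=x$. For a bounded measurable path $o$, define
$$
u_t(x)=E\Big[p_0(\xi_t)\exp\Big(o_t\cdot h(x)+\int_0^t o_{t-r}\cdot dh(\xi_r)-\int_0^t\big(\operatorname{div}g+\tfrac12|h|^2\big)(\xi_r)\,dr\Big)\Big]. \tag{2.2}
$$
At $o=O$, this is the unnormalized filtering density. Indeed, (2.2) is the pathwise form of the Kallianpur–Striebel formula (Bain and Crisan [15, Chapters 3 and 5]), after a change of variables along the state flow, whose Jacobian is $\exp\int\operatorname{div}g$. We use the standard identities
$$
p_t=\frac{u_t}{\int u_t},\qquad 
\log\int u_t=\int_0^t p_s(h)\cdot dO_s-\frac12\int_0^t|p_s(h)|^2ds. \tag{2.3}
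$$
The innovation $I_t=O_t-\int_0^tp_s(h)\,ds$ is a Brownian motion in the observation filtration. The law of $O$ is equivalent to Wiener measure. Finally, put
$$q_t=p_t^2\Big/\int p_t^2 .$$

## 3 FBSDE Filter Algorithm

The algorithm in [6] has $M$ inner iterations, $L$ kernels, $N$ particles and time step $\Delta t$. As in [6], the limit $\Delta t\to0$ is taken last. We let $M\to\infty$ and *assume that kernel learning is exact*. Put $t_k=k\Delta t\le T$. Up to a factor independent of $x$, the likelihood is
$$
\ell_k(x)=\exp\big(h(x)\cdot\Delta O_k-\tfrac12|h(x)|^2\Delta t\big),\qquad \Delta O_k=O_{t_k}-O_{t_{k-1}}.
$$
The particles affect the output only through a scalar normalizer. Given $O$, they are therefore independent and identically distributed. Letting $N\to\infty$ gives the following recursion for the output $Y_k$ and the particle law $\rho_k$.

**(1) Initialization:** $Y_0=\rho_0=p_0$.

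**(2) Prediction:** Let $F$ be the Euler transition kernel of the state equation. Set
$$
\widetilde\rho_k=\rho_{k-1}F,\qquad 
\widetilde Y_k(x)=\frac{E\,Y_{k-1}(x-g(x)\Delta t+\sigma W_{\Delta t})}{1+\Delta t\operatorname{div}g(x)} .
$$

**(3) Update:** $Y_k=\ell_k\widetilde Y_k/\widetilde\rho_k(\ell_k)$.

**(4) Resampling:** Put $\pi_k=Y_k/\int Y_k$ and $\rho_k=\widetilde\rho_kR_k$. From $x$, the kernel $R_k$ proposes $x'\sim\pi_k$ and accepts with probability $\min\{1,\pi_k(x')/\pi_k(x)\}$. It always accepts if $\pi_k(x)=0$.

Let $U_k$ follow the same recursion as $Y_k$, without the denominator in step (3). Then
$$
Y_k=U_k\Big/\prod_{j=1}^k\widetilde\rho_j(\ell_j). \tag{3.1}
$$

## 4 Consistency Analysis for kernel learning FBSDE filter

### 4.1 Prediction convergence analysis

**Lemma 4.1.** Let Assumption 2.1 hold, and let $a>0$.

(i) The norm $\|u_t\|_{(a)}$ is bounded uniformly over $t\le T$ and over uniformly bounded paths $o$. The value $u_t(x)$ is continuous under bounded pointwise convergence of $o$.

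(ii) For each continuous observation path starting at $0$, the function $u$ is jointly continuous, and $\max_k\|U_k-u_{t_k}\|_{(a)}\to0$ as $\Delta t\to0$.

*Proof:* Let $\bar\xi_j$ be the Euler scheme for $\xi$. Iteration and summation by parts give
$$
U_k(x)=E\Big[p_0(\bar\xi_k)\,e^{o_{t_k}\cdot h(x)}\prod_{j<k}
\frac{\exp\big(o_{t_{k-j-1}}\cdot(h(\bar\xi_{j+1})-h(\bar\xi_j))-\frac12|h(\bar\xi_j)|^2\Delta t\big)}{1+\Delta t\operatorname{div}g(\bar\xi_j)}\Big].
$$
Put $W^*=\sup_{r\le T}|W_r|$. For small $\Delta t$, Gronwall's inequality gives
$$c|x|-C(1+W^*)\le|\bar\xi_j|\le C(1+|x|+W^*).$$
Taylor's formula gives
$$
h(\bar\xi_{j+1})-h(\bar\xi_j)=Dh\big(\bar\xi_j-g(\bar\xi_j)\Delta t\big)\sigma\Delta W_j+O\big((1+|\bar\xi_j|)\Delta t+|\Delta W_j|^2\big).
$$
Hence the factor multiplying $p_0(\bar\xi_k)$ is at most $e^{C|x|+R}$. Here $R$ is a stochastic integral with bounded integrand, plus $C(1+W^*+\sum_j|\Delta W_j|^2)$. For small $\Delta t$ we have $Ee^{4R}\le C$.

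By Assumption 2.1(iii), the random variable under the expectation therefore has $L^2$ norm at most $C_ae^{-a|x|}$, for every $a$. Itô's formula gives the same bound in (2.2). These bounds depend on $o$ only through $\sup|o|$, and (i) follows by uniform integrability.

Now let $\Delta t\to0$, $t_k\to t$ and $x'\to x$. The interpolated Euler scheme from $x'$ converges uniformly in probability to $\xi$ started at $x$. Applying Itô's formula to $h$ along this scheme shows that the random variable above converges in probability to the one in (2.2). Thus $U_k(x')\to u_t(x)$. This implies continuity of $u$ and locally uniform convergence. The exponential bounds then give (ii). ∎

### 4.2 Resampling and Bayesian update convergence analysis

**Lemma 4.2.** Fix a continuous observation path starting at $0$. There are $\gamma>0$ and constants $C_a$ such that, uniformly in $k\ge1$ as $\Delta t\to0$,
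$$
\|\widetilde\rho_k-q_{t_k}\|_{L^1}\le2(1-\gamma)^{k-1}+o(1),\qquad \widetilde\rho_k(e^{a|x|})\le C_a\quad(a>0).
$$

*Proof:* Put $\widehat\pi_k=\pi_k^2/\int\pi_k^2$. The expression $\pi_k(x)\pi_k(x')\min\{\pi_k(x),\pi_k(x')\}$ is symmetric, so $R_k$ is reversible for $\widehat\pi_k$. The usual bound for independence samplers (Mengersen and Tweedie [16]) reads
$$
R_k(x,dx')\ge\frac{\pi_k(x')^2}{\|\pi_k\|_\infty}\,dx'\ge\gamma\,\widehat\pi_k(x')\,dx'.
$$
By Lemma 4.1, $\gamma>0$ can be chosen independent of $k$ and of small $\Delta t$. Consequently,
$$
\|\widetilde\rho_{k+1}-\widehat\pi_{k+1}\|_{L^1}\le(1-\gamma)\|\widetilde\rho_k-\widehat\pi_k\|_{L^1}+\|\widehat\pi_kF-\widehat\pi_{k+1}\|_{L^1}.
$$
The densities $\widehat\pi_k$ converge uniformly in $L^1$ to the continuous curve $q_t$, and $F$ tends strongly to the identity on $L^1$. So the last term tends to zero uniformly in $k$. This proves the first claim.

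The rejection probability is at most $1-\gamma$, so $\rho_k\le(1-\gamma)\rho_{k-1}F+\pi_k$. Hence
$$\rho_k\le\sum_{j=0}^k(1-\gamma)^j\pi_{k-j}F^j.$$
For $j\Delta t\le T$, Gronwall's inequality gives $F^je^{a|\cdot|}\le C_ae^{Ca|\cdot|}$. Lemma 4.1 now gives the second claim. ∎

**Theorem 4.3.** Under Assumption 2.1, put $\beta_t=p_t(h)-q_t(h)$ and
$$
Z_t=\exp\Big(\int_0^t\beta_s\cdot dI_s+\frac12\int_0^t|\beta_s|^2ds\Big). \tag{4.1}
$$
Then $\max_k\|Y_k-Z_{t_k}p_{t_k}\|_{(a)}\to0$ in probability as $\Delta t\to0$, for every $a>0$.

*Proof:* Let $m_k$ and $\Gamma_k$ be the mean and covariance of $h$ under $\widetilde\rho_k$. They depend only on observations up to time $t_{k-1}$. By Lemma 4.2, for each path they are bounded as $\Delta t\to0$, and $\sum_k|m_k-q_{t_k}(h)|^2\Delta t\to0$. The exponential moment bounds also justify the expansion
$$
\log\widetilde\rho_k(\ell_k)=m_k\cdot\Delta O_k-\tfrac12|m_k|^2\Delta t+\tfrac12\big(\Delta O_k\cdot\Gamma_k\Delta O_k-\Delta t\operatorname{tr}\Gamma_k\big)+r_k .
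$$
Here $|r_k|\le C(|\Delta O_k|^3+\Delta t^{3/2})$, with $C$ depending on the path.

Convergence in probability is unchanged under an equivalent measure, so we may take $O$ to be Brownian. Then $\sum|r_k|\to0$. The third terms sum to a local martingale whose predictable quadratic variation tends to zero. By continuity of the Itô integral,
$$
\sum_{t_k\le t}\log\widetilde\rho_k(\ell_k)\longrightarrow\int_0^tq_s(h)\cdot dO_s-\frac12\int_0^t|q_s(h)|^2ds
$$
uniformly in probability. Combine this with (3.1), (2.3) and Lemma 4.1, and substitute $dO=dI+p(h)\,dt$. ∎

### 4.3 A priori analysis of the convolution equation

Notation in this subsection and the next is independent of the filter. Positive constants $c,C$ depend only on $d$ and, where relevant, on an order of differentiation. The relation $\asymp$ means comparability up to such constants. The ball of radius $r$ about $0$ is $\mathbb B_r$.

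A *solution* is a probability density $p$ that satisfies (1.1) almost everywhere for some $\lambda$. Integration gives $\lambda\int p^2=2^{-d}$. Thus $p\in L^2$, so $p*p$ is bounded and continuous. We take the continuous version of $p$, for which (1.1) holds everywhere.

Two operations preserve solutions. An invertible affine map multiplies $\lambda$ by its absolute Jacobian. An integrable tilt $p_\theta\propto e^{\theta\cdot x}p$ leaves $\lambda$ unchanged.

A solution is *isotropic* if it has mean zero and identity covariance. A random vector is *$a$-dominated* if it has a density at most $ap$.

**Lemma 4.4.** Let $p$ be a solution with $\lambda=2^{-d}$, and put $\kappa_0=2^{3d/4}$.

(i) Let $A,B$ be independent and respectively $a$- and $b$-dominated. Then $(A+B)/2$ is $\kappa_0b\sqrt a$-dominated, and its density has essential supremum at least $1/(ab)$.

(ii) If $B_1,B_2,\dots$ are independent and $b$-dominated, then
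$$\sum_{j=1}^k2^{-j}B_j+2^{-k}B_{k+1}$$
is $\kappa_0^2b^2$-dominated for every $k\ge0$.

*Proof:* We have $\int p^2=1$, so (1.1) and Cauchy–Schwarz give $p\le2^{d/2}$. The density $f$ of $(A+B)/2$ satisfies $f\le abp^2$ and $f\le2^db\|p\|_\infty\le\kappa_0^2b$. Therefore
$$f\le\sqrt{ab\|f\|_\infty}\;p\le\kappa_0b\sqrt a\,p.$$
Integrating the first inequality completes (i). Part (ii) follows by induction, because $\kappa_0^2b^2\ge b$ is the fixed point of $a\mapsto\kappa_0b\sqrt a$. ∎

**Lemma 4.5.** Every solution has finite covariance, with determinant comparable to $\lambda^2$. Every isotropic solution satisfies
$$
\lambda\asymp1,\qquad p(x)\le Ce^{-c|x|},\qquad p(0)\ge c. \tag{4.2}
$$

*Proof:* Dilate so that $\lambda=2^{-d}$, and let $X,X'$ be independent with density $p$.

*Step 1: a cube of bounded volume carries fixed mass.* Let $r(z)=\int p(x)p(x+z)\,dx\le1$ be the density of $X'-X$. Plancherel's identity and Jensen's inequality give
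$$\int r^2=\int(p*p)^2=2^{-d}\int p^4\ge2^{-d}.$$
Put $\eta=2^{-d-1}$. The compact set $\Pi=\{r\ge\eta\}$ then satisfies $P(X'-X\in\Pi)\ge\eta$.

For $z\in\Pi$, we have $\int\min\{p(x),p(x+z)\}\,dx\ge2^{-d/2}\eta$. Normalizing this minimum on a large ball gives a bounded random vector $B$ such that both $B$ and $B+z$ are $C$-dominated.

Take independent copies $B_j$ of $B$ and independent fair bits $\epsilon_j$. By Lemma 4.4(ii) and passage to the limit, $\sum_{j\ge1}2^{-j}(B_j+\epsilon_jz)$ is $C$-dominated. This vector has the form $B'+sz$, with $s$ uniform on $[0,1]$ and independent of $B'$.

Choose $z_1,\dots,z_d\in\Pi$ maximizing $\Delta=|\det(z_1,\dots,z_d)|$. We have $\Delta>0$ because $\Pi$ has positive measure. Perform the construction independently for each $z_i$, and form
$$\sum_{i=1}^d2^{-i}(B_i'+s_iz_i)+2^{-d}X.$$
By Lemma 4.4, this is the midpoint of two independent $C$-dominated vectors, so its density has essential supremum at least $c$. The uniform variables $s_i$ bound the same density by $C/\Delta$. Hence $\Delta\le C$.

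Maximality and Cramer's rule give $\Pi\subset\{\sum t_iz_i:|t_i|\le1\}$. After a volume-preserving linear map and a translation, we thus have $P(X\in[-R,R]^d)\ge\eta$, where $R\ge1$ depends only on $d$.

*Step 2: exponential tails.* Let $\zeta$ be a coordinate of $X$ or its negative, and put $\Psi(t)=P(\zeta>t)$. Apply Lemma 4.4(i) to copies of $X$ conditioned on $\zeta>2t+R$ and on $|\zeta|\le R$. This gives
$$\Psi(2t+R)\le C_0\Psi(t)^2,\qquad C_0=\kappa_0^2/\eta^2.$$
Put $\delta=1/(2C_0)$, and let $s\ge R$ be minimal with $\Psi(s)\le\delta$. Iteration yields
$$C_0\Psi\big(2^k(s+R)-R\big)\le2^{-2^k}.$$

It remains to bound $s$. If $s>R$, then $\Psi(s)=\delta$, and hence $P(s\le\zeta\le3s)\ge\delta/2$. In Lemma 4.4(ii), condition the first $k$ copies of $X$ on $|\zeta|\le R$ and the last on $\zeta\in[s,3s]$. We obtain
$$P\big(2^{-k}s-R\le\zeta\le3\cdot2^{-k}s+R\big)\ge c\qquad(k\ge0).$$
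These intervals are disjoint when $k$ ranges over multiples of $3$ with $2^{-k}s\ge2R$. Therefore $s\le C$, and $P(|X|\ge t)\le Ce^{-ct}$.

One of $x+y$ and $x-y$ has norm at least $|x|$. So (1.1) gives
$$p(x)^2\le CP(|X|\ge|x|)\le Ce^{-c|x|}.$$
In these coordinates the mean is therefore bounded and the covariance is comparable to the identity. This proves all claims except the last inequality in (4.2).

*Step 3: the value at the mean.* Let $p$ be isotropic. The bounds just proved give bounded third moments, $\|\widehat p\|_2\le C$, and $|\widehat p(\omega)|\le e^{-c\min(|\omega|^2,1)}$ for its characteristic function. Fourier inversion shows that the density of $n^{-1/2}(X_1+\dots+X_n)$ at zero tends to $(2\pi)^{-d/2}$, uniformly over these $p$.

Fix a sufficiently large $n=2^j$, depending only on $d$. By Lemma 4.4(i) and affine invariance, the average of $n$ copies is $C$-dominated. Both densities are continuous, so $p(0)\ge c$. ∎

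For a smooth convex function $u$, define its Bregman divergence and its sections by
$$
\mathcal D_u(a',a)=u(a')-u(a)-\nabla u(a)\cdot(a'-a),\qquad \mathcal S(a,t)=\{a':\mathcal D_u(a',a)\le t\}.
$$
The next lemma is standard [13, Chapter 3]. We include the argument for the form we need.

**Lemma 4.6.** Let $u$ be smooth and convex on an open convex set, with $\det D^2u\asymp1$. Suppose that all sections at one point are compact. Then the domain is $\mathbb R^d$, and for all $a,a',a''$ and $t>0$,
$$
|\mathcal S(a,t)|\asymp t^{d/2},\qquad \mathcal S(a,t/2)+c\big(\mathcal S(a,t)-\mathcal S(a,t)\big)\subset\mathcal S(a,t), \tag{4.3}
$$
$$
\mathcal D_u(a'',a')\le C\big(\mathcal D_u(a',a)+\mathcal D_u(a'',a)\big). \tag{4.4}
$$

*Proof:* Suppose $\mathcal S(a,t)$ is compact. John's lemma gives an affine map $A$ with $\mathbb B_1\subset\Omega:=A^{-1}\mathcal S(a,t)\subset\mathbb B_d$. The function
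$$v=|\det A|^{-2/d}\big(\mathcal D_u(A\,\cdot,a)-t\big)$$
vanishes on $\partial\Omega$, and $\det D^2v\asymp1$. Comparison with paraboloids gives $-\min v\asymp1$, which is the volume estimate.

Aleksandrov's estimate [13, Theorem 1.4.2] states that
$$|v(z)|^d\le C(\operatorname{diam}\Omega)^{d-1}\operatorname{dist}(z,\partial\Omega)\int_\Omega\det D^2v.$$
It places $A^{-1}\mathcal S(a,t/2)$ at distance at least $c$ from $\partial\Omega$, proving the inclusion in (4.3).

At the given point, doubling $t$ therefore dilates the section by at least $1+c$. So the domain is $\mathbb R^d$, and strict convexity makes every section compact.

Finally, put $w=\mathcal D_u(\cdot,a)$ and let $a',a''\in\mathcal S(a,t/2)$. Since $a'+c(a'-a'')\in\mathcal S(a,t)$, convexity gives $\nabla w(a')\cdot(a'-a'')\le Ct$. Hence $\mathcal D_u(a'',a')\le Ct$, which proves (4.4). ∎

Taking $a''=a$ in (4.4) shows that $\mathcal D_u(a,a')\asymp\mathcal D_u(a',a)$.

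For an isotropic solution, define
$$
K(\theta)=\log\int e^{\theta\cdot x}p(x)\,dx,\qquad \varphi(x)=\sup_\theta\{\theta\cdot x-K(\theta)\},\qquad V=-\log p .
$$

**Lemma 4.7.** The functions $K$ and $\varphi$ are finite and smooth on $\mathbb R^d$, and both satisfy (4.3) and (4.4). With $A_x=(D^2\varphi(x))^{-1/2}$, we have $\det A_x\asymp1$, $|V-\varphi|\le C$, and
$$
K(x)+\varphi(x)+|\nabla\varphi(x)|+\|A_x\|+\|A_x^{-1}\|\le C(1+|x|)^C. \tag{4.5}
$$
For every $x$, the following density is again an isotropic solution:
$$
p^x(z)=\det A_x\;e^{\varphi(x)+\nabla\varphi(x)\cdot A_xz}\,p(x+A_xz). \tag{4.6}
$$

*Proof:* Apply Lemma 4.5 to each integrable tilt $p_\theta$. The convex set $\{K<\infty\}$ is then open, and on it
$$\det D^2K(\theta)=\det\operatorname{Cov}(p_\theta)\asymp1.$$
The function $K$ is lower semicontinuous and strictly convex, with minimum $K(0)=0$. So its sections at zero are compact, and Lemma 4.6 applies.

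By Legendre duality, $\nabla K$ is a diffeomorphism onto the interior of $\{\varphi<\infty\}$, and $\det D^2\varphi\asymp1$ there. Moreover,
$$\varphi(\nabla K(\theta))=\mathcal D_K(0,\theta)\asymp K(\theta).$$
Thus the sections of $\varphi$ at zero, taken in this open set, are compact. Lemma 4.6 applies again.

By (4.2), $K(\theta)\asymp|\theta|^2$ for $|\theta|\le c$. Hence both $\{K\le1\}$ and $\{\varphi\le1\}$ contain $\mathbb B_c$. Iterating (4.3) gives the polynomial bounds on $K$ and $\varphi$. Convexity gives the bound on $\nabla\varphi$.

For $\theta=\nabla\varphi(x)$, the density $p_\theta$ has mean $x$ and covariance $A_x^2$. For a unit vector $e$ and $X\sim p_\theta$,
$$\log E\exp\big(\pm e\cdot(X-x)\big)=\mathcal D_K(\theta\pm e,\theta)\le C(1+|x|)^C.$$
Chernoff's inequality bounds $\|A_x\|$ polynomially, and the determinant bound does the same for $\|A_x^{-1}\|$.

Formula (4.6) is the isotropic image of $p_\theta$. Since $p^x(0)\asymp1$, it gives $|V-\varphi|\le C$. ∎

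A superscript $x$ will denote objects associated with $p^x$. Formula (4.6) transfers any estimate that holds at zero for all isotropic solutions to every point $x$.

**Lemma 4.8.** For an isotropic solution, $V$ is smooth and $|D^kV(x)|\le C_k(1+|x|)^{C_k}$ for every $k$.

*Proof:* We first prove a Hölder estimate. Let
$$\omega(r)=\sup\{V(v)-V(0):\ p\text{ an isotropic solution},\ |v|\le r\}.$$
By Lemma 4.7, $0\le\omega(r)\le C(1+r)^C$. Choose $\chi(y)=C(1+|y|)^C\ge\max\{1,\|A_y^{-1}\|\}$. Applying the definition of $\omega$ to $p^y$ gives
$$
w(y):=V(y+v)-V(y)\le\nabla\varphi(y)\cdot v+\omega(\chi(y)|v|). \tag{4.7}
$$

Consider the symmetric probability measure
$$\nu(dy)=\frac{p(y)p(-y)}{\lambda p(0)^2}\,dy.$$
Its density is at most $Ce^{-c|y|}$, and at least $c$ on $\mathbb B_1$. Write $\nu=\kappa\,\mathcal U+\nu'$, where $\mathcal U$ is uniform on $\mathbb B_1$, $\nu'\ge0$, and $\kappa\in(0,1)$ depends only on $d$.

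Equation (1.1) at $v$ says that $\int e^{2w(0)-w(y)-w(-y)}\,d\nu=1$. Jensen's inequality gives $w(0)\le\int w\,d\nu$. For $|v|\le1$ we have $|\int w\,d\mathcal U|\le C|v|$, since $V$ is bounded on $\mathbb B_2$. With (4.7), this yields
$$
\omega(r)\le Cr+\sup_p\int_{\{\chi r\le1\}}\omega(\chi r)\,d\nu'\qquad(r\le1).
$$
The region $\chi r>1$ has been absorbed into $Cr$, because its contribution is at most $Cr\int\chi(1+\chi)^C\,d\nu$.

Choose $\alpha\in(0,1)$ so small that $\int(\chi^\alpha-1)\,d\nu\le\kappa/2$ for all $p$. For $\epsilon>0$, put $M_\epsilon=\sup_{r\le1}\omega(r)/(r+\epsilon)^\alpha<\infty$. Since $\chi\ge1$, the last display gives
$$M_\epsilon\le C+(1-\kappa/2)M_\epsilon.$$
Letting $\epsilon\to0$, we obtain $\omega(r)\le Cr^\alpha$ for $r\le1$. Using (4.7) in both directions gives $\|p\|_{C^\alpha(\mathbb B_1)}\le C$.

Now suppose that all isotropic solutions are uniformly bounded in $C^s(\mathbb B_1)$, for some noninteger $s>0$. By (4.5) and (4.6), the $C^s$ norm of $p$ on a ball of radius $c(1+|x|)^{-C}$ about $x$ is at most $C(1+|x|)^Ce^{-\varphi(x)}$. Since $e^{-\varphi(x)}\le Ce^{-c|x|}$, a covering gives
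$$\|p\|_{C^s(x+\mathbb B_1)}\le Ce^{-c|x|}.$$

Thus $p$ is uniformly bounded in the Sobolev space $H^{s'}$ for every $s'<s$. Choose such an $s'$ with $2s'\ge3s/2$ noninteger. The Fourier transform of $p*p$ is $\widehat p^{\,2}$, so $p*p$ is uniformly bounded in $C^{2s'}$. As $p\ge c$ on $\mathbb B_1$, taking the square root in (1.1) bounds $p$ in $C^{2s'}(\mathbb B_1)$.

Iteration bounds every derivative on $\mathbb B_1$. Formulas (4.5) and (4.6) transfer these bounds to all $x$. ∎

### 4.4 Rigidity analysis of the convolution equation

Fix an isotropic solution. Let $X_n$ be the Markov chain that moves from $x$ to $x+y$, where $y$ has density
$$
\lambda^{-1}\exp\big(2V(x)-V(x+y)-V(x-y)\big). \tag{4.8}
$$
Equation (1.1) says exactly that this is a probability density. Write $\mathcal P$ for the transition operator.

The chain is unchanged by tilting and commutes with affine maps. Hence $y=A_xz$, where $z$ is a step from zero for $p^x$. Uniformly in $x$, the density of $z$ is at most $Ce^{-c|z|}$ and is bounded below on each fixed ball. Matrix inequalities below are in the positive semidefinite order.

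**Lemma 4.9.** The steps have mean zero. With $J=\mathcal P(D^2V)$, we have
$$
\mathcal P\nabla V=\nabla V,\qquad D^2V\le J\le\mathcal PJ,\qquad \operatorname{Cov}_x\big(\nabla V(X_1)\big)\ge\tfrac12J(x)\ge cA_x^{-2}.
$$

*Proof:* The density (4.8) is even in $y$, so the steps have mean zero. Lemmas 4.5 and 4.8 justify all differentiations and integrations by parts below. Put
$$
a=\tfrac12\big(\nabla V(x+y)+\nabla V(x-y)\big)-\nabla V(x),\qquad b=\tfrac12\big(\nabla V(x+y)-\nabla V(x-y)\big).
$$
Differentiating the total mass of (4.8) once and twice in $x$ gives
$$Ea=0,\qquad J-D^2V=2E[aa^\top].$$
Thus $\mathcal P\nabla V=\nabla V$ and $J\ge D^2V$. Applying $\mathcal P$ to the latter gives $\mathcal PJ\ge J$.

The logarithmic gradient of (4.8) in $y$ is $-2b$. Integration by parts gives
$$E[bb^\top]=\tfrac12J(x),\qquad E[by^\top]=\tfrac12\mathrm{Id}.$$
The increment of $\nabla V$ is $a+b$, with $a$ even and $b$ odd in $y$. Its covariance is therefore at least $J(x)/2$. Finally, the matrix Cauchy–Schwarz inequality gives $E[bb^\top]\ge\frac14(E[yy^\top])^{-1}\ge cA_x^{-2}$. ∎

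The next lemma plays the role of Pogorelov's estimate. We bound the covariance of the martingale $\nabla V(X_n)$ from above using the volume of a section, and from below using $J$.

**Lemma 4.10.** For all $x$, we have $c\,\mathrm{Id}\le A_x\le C\,\mathrm{Id}$. Consequently $D^2V$ and $D^3V$ are bounded.

*Proof:* Put
$$\varrho(x,x')=\big(\nabla\varphi(x)-\nabla\varphi(x')\big)\cdot(x-x').$$
By (4.4), this symmetric function is comparable to $\mathcal D_\varphi$ and satisfies the triangle inequality up to a constant. Applying (4.5) to $p^x$ gives
$$E_x\,\varrho(X_1,x)^4\le C.$$

Since the steps have mean zero, it follows that $0\le\mathcal P\varphi-\varphi\le C$. Thus, when $X_0=x$, the process $\mathcal D_\varphi(X_k,x)$ is a nonnegative submartingale with mean at most $Ck$. Doob's inequality yields
$$\psi_n(t):=\sup_xP_x\Big(\max_{k\le n}\varrho(X_k,x)>t\Big)\le Cn/t.$$

We improve this by the stopping argument of Hoffmann-Jørgensen [17]. Let $\tau$ be the first time that $\varrho(X_\tau,x)>t$. Suppose that each of the first $n$ steps has $\varrho$-size at most $t$, and that $\varrho(X_k,X_\tau)\le t$ for $\tau\le k\le n$. Then $\max_{k\le n}\varrho(X_k,x)\le Ct$. The strong Markov property gives
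$$\psi_n(Ct)\le\psi_n(t)^2+Cnt^{-4}.$$
Using this twice gives $\psi_n(t)\le C(n/t)^4$ for $t\ge n\ge1$. Hence
$$
E_x\,\varrho(X_n,x)^2\le Cn^2. \tag{4.9}
$$

Set $\Theta_n=\nabla V(X_n)$. Lemmas 4.7 and 4.8 give
$$\mathcal D_K\big(\nabla V(x),\nabla\varphi(x)\big)=K^x\big(\nabla V^x(0)\big)\le C.$$
By (4.4), therefore, $K(\Theta_n)\le C(1+\varrho(X_n,0))$. Since $|\theta|\le C(1+K(\theta))$, estimate (4.9) shows that $\Theta_n$ is a square-integrable martingale. It also gives
$$E_xK(\Theta_n)^2\le Cn^2\qquad\text{for }n\ge1+\varrho(x,0).$$

Let $\mathcal S_n=\{K\le n\}$. By (4.3), the symmetric set $\mathcal S_n-\mathcal S_n$ has volume at most $Cn^{d/2}$. John's lemma gives a positive definite matrix $G_n$, independent of $x$, such that
$$\mathcal S_n\subset G_n^{1/2}\mathbb B_1,\qquad\det G_n\le Cn^d.$$
Convexity gives $\theta\in(1+K(\theta)/n)\mathcal S_n$ for every $\theta$. Combining these facts with Lemma 4.9, we obtain, for $n\ge1+\varrho(x,0)$,
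$$
cnA_x^{-2}\le\tfrac n2J(x)\le\tfrac12\sum_{k<n}\mathcal P^kJ(x)\le E_x[\Theta_n\Theta_n^\top]\le CG_n .
$$

At $x=0$ we have $A_0=\mathrm{Id}$, so $G_n/n\ge c\,\mathrm{Id}$. The determinant bound then forces $G_n/n\le C\,\mathrm{Id}$. For arbitrary $x$, take $n$ large to obtain $A_x^{-2}\le C\,\mathrm{Id}$. Since $\det A_x\asymp1$, the first claim follows. The second follows from (4.6) and Lemma 4.8. ∎

**Theorem 4.11.** Let $f\ge0$ be a nonzero element of $L^1(\mathbb R^d)$ or $L^2(\mathbb R^d)$. Suppose that $f*f(2x)=\lambda f(x)^2$ almost everywhere, for a constant $\lambda$. Then
$$f(x)=f_0\exp\big(-\tfrac12(x-m)\cdot Q(x-m)\big)\quad\text{a.e.},$$
where $f_0>0$, $m\in\mathbb R^d$, and $Q$ is positive definite with $\det Q=\pi^d/\lambda^2$.

*Proof:* Necessarily $\lambda>0$. Tonelli's theorem gives $2^{-d}(\int f)^2=\lambda\int f^2$, so both integrals are finite. By Lemma 4.5, we may assume that $f=p$ is an isotropic solution. Start the chain at any point $x$.

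*Step 1: the Hessian converges along the chain.* By Lemmas 4.9 and 4.10, $Q_n=D^2V(X_n)$ is a bounded matrix submartingale. It converges almost surely and in $L^2$ to a random matrix $Q$.

In particular, $E|Q_{n+1}-Q_n|^2\to0$. The step densities are uniformly bounded below on each ball, and $D^2V$ is Lipschitz. Therefore, for every $R$,
$$
\sup_{|y|\le R}|D^2V(X_n+y)-Q|\to0\quad\text{in probability}. \tag{4.10}
$$
The step densities (4.8) are bounded by $Ce^{-c|y|}$, and by (4.10) they converge to $\lambda^{-1}e^{-y\cdot Qy}$. Thus $Q$ is positive definite and
$$
\int e^{-y\cdot Qy}\,dy=\lambda\quad\text{a.s.} \tag{4.11}
$$
The conditional covariances of the steps converge in $L^1$ to $(2Q)^{-1}$.

*Step 2: the gradient is asymptotically linear along the chain.* Fix $j$. For $n\ge j$, the process $\Theta_n-Q_jX_n$ is a martingale. Its increment is
$$\int_0^1\big(D^2V(X_n+sy)-Q_j\big)y\,ds,\qquad y=X_{n+1}-X_n.$$
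By (4.10) and the uniform exponential tails of the steps,
$$\limsup_{n\to\infty}n^{-1}E|\Theta_n-Q_jX_n|^2\le CE|Q-Q_j|^2.$$
The sequence $X_n/\sqrt n$ is bounded in $L^2$. Letting $j\to\infty$ gives
$$
n^{-1/2}\big(\nabla V(X_n)-QX_n\big)\to0\quad\text{in probability}. \tag{4.12}
$$

*Step 3: the limit is deterministic.* We use the following form of the martingale central limit theorem (Hall and Heyde [18, Corollary 3.1], with the Cramér–Wold device). Suppose a martingale has uniformly bounded conditional fourth moments of increments, and its averaged conditional covariances converge in probability to $\Gamma$. Then, divided by $\sqrt n$, it converges stably to $\Gamma^{1/2}\mathcal N$, where $\mathcal N$ is an independent standard normal vector. In particular,
$$(X_n/\sqrt n,\,Q)\Rightarrow(\zeta,Q),\qquad\zeta=(2Q)^{-1/2}\mathcal N.$$

The deterministic maps $\Phi_n(z)=n^{-1/2}\nabla V(\sqrt n\,z)$ are uniformly Lipschitz, and $\Phi_n(0)\to0$. Fix a locally uniform subsequential limit $\Phi$, chosen independently of the starting point. By (4.12), $\Phi(\zeta)=Q\zeta$ almost surely.

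Given $Q$, the vector $\zeta$ has full support. So, almost surely, $\Phi(z)=Qz$ for every $z$. It follows that $Q$ is deterministic and is the same for all starting points.

*Step 4: comparison.* The submartingale property now gives $D^2V(x)\le Q$ for every $x$. Hence
$$V(x+y)+V(x-y)-2V(x)\le y\cdot Qy.$$
By (1.1) and (4.11), the negative exponentials of the two sides have the same integral in $y$. Equality therefore holds for all $x,y$, so $D^2V\equiv Q$. Formula (4.11) gives the determinant. ∎

### 4.5 Unified Consistency Analysis

**Corollary 4.12.** Let $f\ge0$ be nonzero, with $\int(f+f^2)e^{a|x|}\,dx<\infty$ for all $a$. Suppose that $fe^{\theta\cdot x}$ and its square have the same barycenter for every $\theta\in\mathbb R^d$. Then $f$ is a multiple of a Gaussian density.

*Proof:* The hypothesis says that
$$\log\int f^2e^{2\theta\cdot x}\,dx-2\log\int fe^{\theta\cdot x}\,dx$$
has zero gradient in $\theta$. Thus $f(x)^2$ and $f*f(2x)$ have proportional Laplace transforms. The two functions are therefore proportional, and Theorem 4.11 applies. ∎

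**Theorem 4.13.** Let Assumption 2.1 hold, and let $h(x)=Hx$ with $H$ injective. For any $T>0$, the following are equivalent.

(i) With $\Delta t=T/n$, the output $Y_n$ of Section 3 converges to $p_T$ in $L^1(\mathbb R^d)$, in probability.

(ii) $Z_T=1$ almost surely.

(iii) The prior $p_0$ is Gaussian and the drift $g$ is affine.

*Proof:* Theorem 4.3 shows that (i) and (ii) are equivalent. Under (iii), each $p_t$ is Gaussian. Then $p_t$ and $q_t$ have the same mean, so $\beta\equiv0$ and (ii) holds.

Assume (ii). By (4.1), $1/Z$ is a positive local martingale, and hence a supermartingale. It equals one at times $0$ and $T$, so it is constant. Thus $\beta\equiv0$ almost surely.

For fixed $t\in(0,T]$, regard $\beta_t$ as a function of the path $o$ through (2.2). The law of $O$ has full support. By Lemma 4.1(i), $\beta_t$ vanishes on all continuous paths starting at zero, and on their bounded pointwise limits.

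Take the path with $o_0=0$, $o_s=\theta$ for $0<s<t$, and $o_t=\theta+\theta'$. Formula (2.2) becomes
$$u_t(x)=e^{\theta'\cdot Hx}v_t^\theta(x),$$
where $v^\theta$ is given by (2.2) with the zero path and the initial function $e^{\theta\cdot Hx}p_0$. Since $H$ is injective, $\beta_t=0$ means that $u_t$ and $u_t^2$ have the same barycenter. Also, $H^\top\theta'$ ranges over $\mathbb R^d$. Corollary 4.12 shows that $v_t^\theta$ is a multiple of a Gaussian density. The barycenter identities persist as $t\downarrow0$, so this holds at $t=0$ too. In particular, $p_0$ is Gaussian.

By Itô's formula, $v^\theta$ solves
$$\partial_tv=\tfrac12\operatorname{div}(\sigma\sigma^\top\nabla v)-\operatorname{div}(gv)-\tfrac12|Hx|^2v$$
weakly, and polynomials are admissible test functions. Its moments of order at most two are therefore $C^1$ on $[0,T]$. So are the coefficients of the quadratic polynomial $\log v_t^\theta$.

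Divide the equation by $v$ and set $t=0$. We find that
$$\operatorname{div}g+g\cdot\big(\nabla\log p_0+H^\top\theta\big)$$
is a polynomial of degree at most two, for every $\theta$. Subtracting the case $\theta=0$ shows that every component of $g$ is such a polynomial. Since its Jacobian is bounded, $g$ is affine. ∎

## 5 Conclusions

With exact kernel learning, the algorithm of [6] converges to $Z_tp_t$. The factor $Z_t$ is driven by the difference between the means of $h$ under $p_t$ and under its normalized square. For injective linear observations, $Z\equiv1$ exactly when the model is linear and Gaussian. Injectivity cannot be dropped, since an independent unobserved component does not affect $Z$.

The defect concerns only the total mass and is easy to remove. Dividing $Y_k$ by its integral gives a consistent filter, by Lemma 4.1. Accepting every proposal, as in [4], also works: the proof of Theorem 4.3 then applies with $p_t$ in place of $q_t$.

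The classification rests on Theorem 4.11, which identifies all nonnegative $L^2$ solutions of the convolution equation. Positivity is used throughout its proof, and we leave open the signed and complex cases of Benoist's remark.

## References

[1] R. E. Kalman and R. S. Bucy, New results in linear filtering and prediction theory, *J. Basic Eng.* 83 (1961), 95–108.

[2] N. J. Gordon, D. J. Salmond and A. F. M. Smith, Novel approach to nonlinear/non-Gaussian Bayesian state estimation, *IEE Proc. F* 140 (1993), 107–113.

[3] D. Crisan and A. Doucet, A survey of convergence results on particle filtering methods for practitioners, *IEEE Trans. Signal Process.* 50 (2002), 736–746.

[4] R. Archibald and F. Bao, A kernel learning method for backward SDE filter, arXiv:2201.10600.

[5] K. Bågmark, A. Andersson and S. Larsson, Nonlinear filtering based on density approximation and deep BSDE prediction, arXiv:2508.10630.

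[6] Y. Lyu and F. Bao, Convergence analysis of kernel learning FBSDE filter, arXiv:2405.13390.

[7] Y. Benoist, Convolution and square in abelian groups I, arXiv:2205.08749.

[8] G. Letac, L. Mattner and M. Piccioni, The medians for exponential families and the normal law, arXiv:1708.03789.

[9] K. Jörgens, *Math. Ann.* 127 (1954), 130–134; E. Calabi, *Michigan Math. J.* 5 (1958), 105–126; A. V. Pogorelov, *Geom. Dedicata* 1 (1972), 33–46.

[10] L. Caffarelli and L. Silvestre, A non local Monge–Ampère equation, arXiv:1410.0268.

[11] C. T. Ng and K. Nikodem, On approximately convex functions, *Proc. Amer. Math. Soc.* 118 (1993), 103–108.

[12] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

[13] C. E. Gutiérrez, *The Monge–Ampère Equation*, Birkhäuser, 2001.

[14] L. Caffarelli and Y. Y. Li, A Liouville theorem for solutions of the Monge–Ampère equation with periodic data, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 21 (2004), 97–120.

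[15] A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*, Springer, 2009.

[16] K. L. Mengersen and R. L. Tweedie, Rates of convergence of the Hastings and Metropolis algorithms, *Ann. Statist.* 24 (1996), 101–121.

[17] J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, *Studia Math.* 52 (1974), 159–186.

[18] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.
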